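\documentclass[11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\hW}{\widehat{\mathbb{W}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ver}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
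\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title[Brownian signatures without time extension]{Approximation rates for Brownian signatures without time extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We quantify the role of the time coordinate in universal approximation with Brownian signatures. In every dimension $d\ge2$, this coordinate can be removed at the price of a polynomial increase of the truncation level. The removal is not free. For the running time, and for solutions to smooth stochastic differential equations with non-zero Stratonovich drift, the best $L^2$-error at level $N$ lies between constant multiples of $N^{-1+c/d}$ and $N^{-1+C/d}$, with absolute constants $c,C>0$, and it is $O(N^{-\kappa})$ for some $\kappa>\frac12$. With the time coordinate, the error decays faster than every power of $N$.
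\end{abstract}

\maketitle

\section{Introduction}

Signature-based models describe a stochastic process as a fixed linear combination of the iterated integrals of a driving noise. Their flexibility rests on universal approximation theorems. For a Brownian motion $W$, Ceylan and Pr\"omel \cite{CP} proved that linear functionals on the running signature of $(t,W_t)$ are $L^p$-dense among non-anticipative functionals. In particular, they approximate solutions to stochastic differential equations (SDEs).

Time is added to the path in \cite{CP} so that the signature separates points. For Brownian motion in dimension $d\ge2$, however, it carries no additional information. Le Jan and Qian \cite{LQ} showed that the Stratonovich signature of $W$ alone determines the path almost surely, and Boedihardjo and Geng \cite{BG} recovered the elapsed time from its tail asymptotics. Together with \cite{LQ}, the density theorem of Chevyrev, Ferrucci, Lee, Lyons, Oberhauser and Tapia \cite[Theorem~2.4]{CFLLOT} gives $L^p$-universality at a fixed terminal time without time extension. None of these results bounds the error at a finite level. This leads to the question studied here: \emph{how many signature levels is the time coordinate worth?}

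Let $\cE_N(Y)$ be the least error, in $L^2(\mathrm dt\otimes\mathrm d\mathbb P)$, with which a process $Y$ is approximated by a linear functional on the running signature of $W$ truncated at level $N$. Let $\hE_N(Y)$ be the same quantity for $(t,W_t)$. Our first contribution (Theorem~\ref{thm:upper}) is the inequality
\[
 \cE_N(Y)\le\hE_m(Y)+Cm^{13}N^{-\kappa}\|Y\|,
\]
valid for all square-integrable adapted $Y$, all levels $m,N$ and all $\kappa<\kappa_d$. Here $\kappa_d>\frac12$ and $1-\kappa_d=O(1/d)$. Thus every algebraic rate with time extension yields an algebraic rate without it. The proof approximates the operator of integration in time by non-commutative polynomials in the Stratonovich integration operators.

Our second contribution (Theorem~\ref{thm:lower}) is a lower bound. Unless the chaos kernels of a regular process satisfy certain trace identities, its order of approximation is at most $1-1/(ed)$. Both bounds apply to the running time $Y_t=t$, to every signature coordinate that involves time, and to solutions of smooth SDEs with non-zero Stratonovich drift. For these processes, every limit point of $-\log\cE_N(Y)/\log N$ exceeds $\frac12$ and lies in the interval
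\begin{equation}\label{eq:interval}
 \Bigl[\,1-\min\Bigl\{\frac2\pi\arcsin\frac1{\sqrt d},\ \frac{128\pi}d\Bigr\},\ \ 1-\frac1{ed}\,\Bigr].
\end{equation}
So the order of approximation depends on the dimension of the noise, and its distance from $1$ is comparable to $1/d$. We do not determine its exact value.

The rates in the literature known to us use the time coordinate. Horvath, Su, Su, Wang and Zhang \cite{HSSWZ} obtain minimax rates for smooth integral functionals of diffusions, and Abi Jaber, Bastide, P\'echeul and Rey \cite{ABPR} obtain factorial rates for convergent signature series. For deterministic paths parametrized by arc length, a time coordinate is reintroduced through approximate polynomial clocks in \cite{VM}. We are not aware of an earlier upper or lower bound on the rate at which the Brownian signature alone approximates time-dependent functionals.

\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec:pre} fixes the notation and collects standard facts. The upper and lower bounds are proved in Section~\ref{sec:rates} and applied to signature coordinates and SDEs in Section~\ref{sec:appl}. Appendix~\ref{sec:app} constructs the operators used for the upper bound.

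\section{Preliminaries}\label{sec:pre}

In this section, we recall what we need about signatures, Wiener chaos and polynomials. The letters $c,C$ denote positive constants which may change from line to line and never depend on a truncation level.

\subsection{Essentials on Brownian signatures}

Let $W=(W_t)_{t\ge0}$ be a Brownian motion in $\R^d$, $d\ge2$, with its augmented natural filtration. By scaling, we may take the time horizon to be $1$. Let $\cH^2$ be the space of real progressively measurable processes with $\|Y\|^2:=\E\int_0^1Y_t^2\dd t<\infty$. By an \emph{It\^o process} we mean a process
\[
 X_t=X_0+\int_0^tb_s\dd s+\sum_i\int_0^tX^{(i)}_s\dd W^i_s,\qquad X_0\in\R,\quad b,X^{(i)}\in\cH^2 .
\]
Sums over $i$ always run through $1,\dots,d$. We set $[X]_t^2:=\E\int_0^t(X_s^2+\sum_i|X_s^{(i)}|^2)\dd s$. The class of It\^o processes is preserved by the operators
\[
 S_0X:=\int_0^\cdot X\dd s,\qquad S_iX:=\int_0^\cdot X\circ\mathrm dW^i=\int_0^\cdot X\dd W^i+\frac12\int_0^\cdot X^{(i)}\dd s ,
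\]
which act componentwise on processes with values in a finite-dimensional space.

For a word $I=i_1\cdots i_n$ in the letters $0,\dots,d$, let $|I|:=n$, $e_I:=e_{i_1}\otimes\cdots\otimes e_{i_n}$ and $S_I:=S_{i_n}\cdots S_{i_1}$. We omit the sign $\otimes$ from now on. The $e_I$ with $|I|\le N$ form an orthonormal basis of $T^N(\R^{d+1})$, and those without the letter $0$ span the subspace $T^N(\R^d)$. For $\ell=\sum_I\ell_Ie_I$ put $S_\ell:=\sum_I\ell_IS_I$. The time-extended Brownian signature $\hW$ is given by $\langle\ell,\hW\rangle=S_\ell1$, and the signature $\W$ of $W$ is its restriction to words without $0$. For $Y\in\cH^2$ we define
\[
 \cE_N(Y):=\min_{\ell\in T^N(\R^d)}\|Y-\langle\ell,\W\rangle\|,\qquad
 \hE_N(Y):=\min_{\ell\in T^N(\R^{d+1})}\|Y-\langle\ell,\hW\rangle\| .
\]

\subsection{Essentials on Wiener chaos}

We parametrize chaos kernels by the gaps between the integration times. For $s=(s_0,\dots,s_n)\in[0,\infty)^{n+1}$ let $|s|:=s_0+\dots+s_n$. Every $Y\in\cH^2$ has a unique expansion
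\[
 Y_t=\sum_{I=i_1\cdots i_n}\int_{0<t_1<\dots<t_n<t}f_I(t_1,t_2-t_1,\dots,t-t_n)\dd W^{i_1}_{t_1}\cdots\mathrm dW^{i_n}_{t_n},
\]
where $I$ runs through the words without $0$. We have $f_\emptyset(t)=\E Y_t$ and $\|Y\|^2=\sum_I\int_{|s|\le1}f_I^2\dd s$.

Let $a:=e_0+\frac12\sum_ie_ie_i$. Iterating $\hW_t=e^{ta}+\sum_i\int_0^t\hW_re_ie^{(t-r)a}\dd W^i_r$ shows that $\langle\ell,\hW\rangle$ has the kernels
\begin{equation}\label{eq:kernel}
 f_I(s)=\langle\ell,M_I(s)\rangle,\qquad M_I(s):=e^{s_0a}e_{i_1}e^{s_1a}\cdots e_{i_n}e^{s_na}.
\end{equation}
The passage from monomials in $e_0,e_1,\dots,e_d$ to monomials in $a,e_1,\dots,e_d$ is unitriangular with respect to length. Hence the kernels of elements $\ell\in T^m(\R^{d+1})$ are exactly the families of polynomials with $\deg f_I\le m-|I|$. In particular, $t\mapsto\E\langle\ell,\hW_t\rangle^2$ is a polynomial of degree at most $2m$. This link between signatures and polynomial kernels is also used in \cite{CFLLOT,HSSWZ}.

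\subsection{Essentials on polynomials}

Let $q$ be a polynomial of degree at most $n\ge1$, and let $q^*:=\sup_{[0,r]}|q|$. The inequalities of Markov and Chebyshev, see \cite[Section~5.1]{BE}, give
\begin{equation}\label{eq:poly}
 \sup_{[0,r]}|q'|\le\frac{2n^2}rq^*,\qquad q^*\le\frac{Cn^2}r\int_0^r|q|\dd t,\qquad |q(t)|\le e^{2n\sqrt{t/r-1}}q^*\quad(t\ge r).
\end{equation}
The Laguerre polynomials $L_k$ form an orthonormal basis of $L^2([0,\infty),e^{-t}\dd t)$ and satisfy $-tL_k''-(1-t)L_k'=kL_k$. Their generating function $\sum_kL_k(t)z^k=(1-z)^{-1}e^{-tz/(1-z)}$ yields
\begin{equation}\label{eq:laguerre}
 L_k(0)=1,\qquad L_k'(s+t)=-\sum_{j+l=k-1}L_j(s)L_l(t).
\end{equation}
For a multi-index $k$ we write $L_k(s):=\prod_jL_{k_j}(s_j)$.

\section{Approximation rates without time extension}\label{sec:rates}

In this section, we prove the two main theorems. We start with the upper bound.

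\subsection{Upper bounds}

We develop the Brownian path through a linear equation with bounded operator coefficients, which has to be mean-square stable for all complex speeds in a sector. Developments are a standard tool for signatures, see \cite{HL,CL,BG}. Here the opening of the sector determines the rate. Inner products are linear in the first argument.

\begin{definition}\label{def:adm}
An angle $\omega\in(0,\frac\pi2)$ is \emph{admissible} if there are a complex Hilbert space $\cK$, bounded operators $A_1,\dots,A_d$, vectors $\xi_i,\eta_i\in\cK$, a bounded family $(G_\vartheta)_{|\vartheta|\le\omega}$ of non-negative operators and $c>0$ such that
\begin{equation}\label{eq:A1}
 \sum_iA_i\xi_i=0,\qquad\sum_iA_i^*\eta_i=0,\qquad\sum_i\langle\xi_i,\eta_i\rangle=2,
\end{equation}
and such that $G=G_\vartheta$ satisfies
\begin{equation}\label{eq:A2}
 \cL_\vartheta G:=-\frac12\bigl(e^{\ii\vartheta}GQ+e^{-\ii\vartheta}Q^*G\bigr)+\sum_iA_i^*GA_i\le-c\Bigl(G+\sum_iA_i^*GA_i+\Pi\Bigr),
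\end{equation}
where $Q:=\sum_iA_i^2$ and $\Pi:=\sum_i\langle\,\cdot\,,\eta_i\rangle\eta_i$. We set $\kappa_d:=\frac12+\frac1\pi\sup\{\omega:\omega\text{ is admissible}\}$.
\end{definition}

The following lemma is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:angles}
For every $d\ge2$ admissible angles exist, and
\[
 \kappa_d>\frac12,\qquad\kappa_d\ge1-\frac2\pi\arcsin\frac1{\sqrt d},\qquad\kappa_d\ge1-\frac{128\pi}d .
\]
\end{lemma}

\begin{proposition}[Approximation of the time integral]\label{prop:clock}
Let $\frac12<\kappa<\kappa_d$. For every $n\ge2$ there are $\chi\in T^n(\R^d)$ and linear maps $D_1,\dots,D_d$ such that, for every It\^o process $X$ and every $t\le1$,
\begin{equation}\label{eq:clock}
 S_\chi X=S_0X+\sum_i\int_0^\cdot D_iX\dd W^i,\qquad\sum_i\E\int_0^t|D_iX|^2\dd s\le Cn^{-2\kappa}[X]_t^2 .
\end{equation}
The constant $C$ depends only on $d$ and $\kappa$.
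\end{proposition}

\begin{proof}
Put $\alpha:=2\kappa-1$. Choose an admissible angle $\omega$ and $\psi\in(\frac\pi2,\pi)$ with $\alpha\psi\le\omega$.

\textit{Step~1.} Define $Z_0:=\sum_i(S_iX)\xi_i$ and $Z_{k+1}:=\sum_iA_iS_iZ_k$. Each $Z_k$ takes values in a finite-dimensional subspace of $\cK$. With $Z_{-1}:=0$, the first relation in \eqref{eq:A1} gives
\begin{align*}
 \mathrm dZ_0&=\sum_iX\xi_i\dd W^i+\frac12\sum_iX^{(i)}\xi_i\dd s,\\
 \mathrm dZ_k&=\sum_iA_iZ_{k-1}\dd W^i+\frac12QZ_{k-2}\dd s,\qquad k\ge1 .
\end{align*}
The other two relations in \eqref{eq:A1} then yield
\begin{equation}\label{eq:drift}
 \sum_iS_i\langle Z_k,\eta_i\rangle=1_{\{k=0\}}S_0X+\sum_i\int_0^\cdot\langle Z_k,\eta_i\rangle\dd W^i .
\end{equation}
The left-hand side is a linear combination of the $S_IX$, with $I$ of length $k+2$ and without $0$. Its coefficients do not depend on $X$. For $\mu>0$, to be chosen below, let
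\[
 D_iX:=\Re\sum_{k\ge0,\ 2k+2\le n}\frac{(-\mu)^k}{\Gamma(1+\alpha k)}\langle Z_{2k},\eta_i\rangle .
\]
By \eqref{eq:drift}, the identity in \eqref{eq:clock} holds for some $\chi\in T^n(\R^d)$.

\textit{Step~2.} For $k\ge1$ we have
\[
 \E|Z_k(s)|^2\le C\int_0^s\E|Z_{k-1}|^2\dd r+C\Bigl(\int_0^s(\E|Z_{k-2}|^2)^{1/2}\dd r\Bigr)^2 .
\]
Since $(k-2)!\,k^2\ge k!$ for $k\ge2$, induction gives a constant $B$ such that
\begin{equation}\label{eq:Zk}
 \E|Z_k(s)|^2\le B^{k+1}\frac{s^k}{k!}[X]_t^2,\qquad s\le t .
\end{equation}
Hence $Z:=\sum_kz^kZ_k$ converges for every $z\in\mathbb C$, starts at $0$, and solves
\[
 \mathrm dZ=\sum_i(X\xi_i+zA_iZ)\dd W^i+\frac12\Bigl(\sum_iX^{(i)}\xi_i+z^2QZ\Bigr)\dd s .
\]
Let $z^2=-re^{\ii\vartheta}$ with $r>0$ and $|\vartheta|\le\omega$. Write $G=G_\vartheta$ and $|x|_G^2:=\langle Gx,x\rangle$. By It\^o's formula, the drift of $|Z|_G^2$ is at most
\[
 r\langle(\cL_\vartheta G)Z,Z\rangle+C|Z|_G\sum_i|X^{(i)}|+C\sqrt r\,|X|\sum_i|A_iZ|_G+CX^2 .
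\]
By \eqref{eq:A2} and Young's inequality, this is at most
\[
 -cr\sum_i|\langle Z,\eta_i\rangle|^2+CX^2+\frac Cr\sum_i|X^{(i)}|^2 .
\]
Since $|Z|_G^2$ is non-negative and starts at $0$, we obtain
\begin{equation}\label{eq:sector}
 \sum_i\E\int_0^t|\langle Z,\eta_i\rangle|^2\dd s\le C(r^{-1}+r^{-2})[X]_t^2 .
\end{equation}

\textit{Step~3.} Let $\Phi_k:=(\langle Z_{2k},\eta_i\rangle)_{i\le d}$ and $\Phi(\lambda):=\sum_k\lambda^k\Phi_k$. We measure these in the norm $\|\cdot\|_t$ of $L^2([0,t]\times\Omega;\mathbb C^d)$. By \eqref{eq:Zk}, and by \eqref{eq:sector} for $z$ and $-z$,
\[
 \|\Phi_k\|_t\le\frac{C^{k+1}}{k!}[X]_t,\qquad\|\Phi(-re^{\ii\vartheta})\|_t\le C(r^{-1/2}+r^{-1})[X]_t,\quad|\vartheta|\le\omega .
\]
Let $\gamma$ be the Hankel contour formed by the arc $\{|w|=1,\ |\arg w|\le\psi\}$ and the rays $\{|w|\ge1,\ \arg w=\pm\psi\}$. As in Mittag-Leffler summation, we insert Hankel's formula $1/\Gamma(1+\alpha k)=\frac1{2\pi\ii}\int_\gamma e^ww^{-\alpha k-1}\dd w$ and get
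\[
 \sum_{k\ge0}\frac{(-\mu)^k}{\Gamma(1+\alpha k)}\Phi_k=\frac1{2\pi\ii}\int_\gamma e^w\,\Phi(-\mu w^{-\alpha})\frac{\mathrm dw}w .
\]
On $\gamma$ we have $|\arg w^{-\alpha}|\le\omega$, and $e^w$ decays exponentially. So the right-hand side has norm at most $C(\mu^{-1/2}+\mu^{-1})[X]_t$.

The terms omitted in $D_iX$ have $k\ge n/3$. By Stirling's formula, the $k$-th one has norm at most $(C\mu k^{-1-\alpha})^k[X]_t$. Take $\mu:=\epsilon n^{1+\alpha}$, with $\epsilon>0$ independent of $n$ and so small that this bound is at most $2^{-k}[X]_t$ for $k\ge n/3$. Since $1+\alpha=2\kappa$, the estimate in \eqref{eq:clock} follows.
\end{proof}

We want to replace every $S_0$ in $S_\ell1$ by $S_\chi$. The coefficients of $\ell$ can be much larger than $\|\langle\ell,\hW\rangle\|$, so an estimate word by word is not sufficient. We use Markov-type inequalities instead. On $T^m(\R^{d+1})$ consider the Hilbert seminorms
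\[
 |\ell|_r^2:=\E\int_0^r\langle\ell,\hW_s\rangle^2\dd s,
\]
with associated forms $(\cdot,\cdot)_r$. Define $R_j$, $0\le j\le d$, by $\langle R_j\ell,x\rangle=\langle\ell,e_jx\rangle$, and put $R_I:=R_{i_n}\cdots R_{i_1}$ and $R:=R_0+\frac12\sum_iR_i^2$. The tensor-valued process $X:=\sum_I(S_I1)R_I\ell$ satisfies
\begin{equation}\label{eq:X}
 \langle X_t,x\rangle=\langle\ell,\hW_tx\rangle,\qquad \mathrm dX=RX\dd t+\sum_iR_iX\dd W^i,\qquad X_0=\ell .
\end{equation}

\begin{lemma}\label{lem:markov}
For $m\ge1$, $\ell\in T^m(\R^{d+1})$ and $r>0$, we have $|\ell|_{r(1+m^{-2})}\le C|\ell|_r$ and
\begin{equation}\label{eq:lyap}
 2(R\ell,\ell)_r+\sum_i|R_i\ell|_r^2=\partial_r|\ell|_r^2-\ell_\emptyset^2 .
\end{equation}
If $r\ge m^{-2}$, then $|R_0\ell|_r\le Cm^6|\ell|_r$ and $|R_i\ell|_r\le Cm^3|\ell|_r$ for $1\le i\le d$.
\end{lemma}

\begin{proof}
By Chen's identity and the independence of increments,
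\begin{equation}\label{eq:chen}
 \E|X_h|_r^2=|\ell|_{r+h}^2-|\ell|_h^2 .
\end{equation}
Differentiating at $h=0$ gives \eqref{eq:lyap}. The map $r\mapsto|\ell|_r^2$ is a non-negative, non-decreasing polynomial of degree at most $2m+1$. So \eqref{eq:poly} gives the first claim and $\partial_r|\ell|_r^2\le Cm^2r^{-1}|\ell|_r^2$.

Next, $h\mapsto\E X_h=e^{hR}\ell$ is a polynomial of degree at most $m$. By \eqref{eq:chen}, $|e^{hR}\ell|_r\le C|\ell|_r$ for $0\le h\le rm^{-2}$. Markov's inequality yields $|R\ell|_r\le Cm^4r^{-1}|\ell|_r$. Now \eqref{eq:lyap} gives $\sum_i|R_i\ell|_r^2\le Cm^4r^{-1}|\ell|_r^2$, and the bound for $R_0=R-\frac12\sum_iR_i^2$ follows.
\end{proof}

\begin{theorem}[Removal of the time coordinate]\label{thm:upper}
Let $d\ge2$ and $\frac12<\kappa<\kappa_d$. There is $C=C(d,\kappa)$ such that, for all $Y\in\cH^2$ and all $m,N\ge1$,
\[
 \cE_N(Y)\le\hE_m(Y)+Cm^{13}N^{-\kappa}\|Y\| .
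\]
\end{theorem}

\begin{proof}
After an orthogonal projection, we may assume that $Y=\langle\ell,\hW\rangle$ with $\ell\in T^m(\R^{d+1})$. Then $\|Y\|=|\ell|_1$. Since $\cE_N(Y)\le\|Y\|$, we may also assume that $m^{13}N^{-\kappa}$ is below a small constant. Then $n:=\lfloor N/m\rfloor\ge2$, and $\epsilon:=n^{-\kappa}$ satisfies $m^{12}\epsilon\le2m^{13}N^{-\kappa}$. Let $\chi$ and $D_i$ be as in Proposition~\ref{prop:clock}.

\textit{Step~1.} Let $\widetilde S_I$ arise from $S_I$ by replacing each factor $S_0$ with $S_\chi$, and set $\widetilde X:=\sum_I(\widetilde S_I1)R_I\ell$. Its coordinate $\widetilde X_\emptyset=\sum_I\ell_I\widetilde S_I1$ is a linear functional on $\W$ of level at most $mn\le N$, whereas $X_\emptyset=Y$. Hence $\cE_N(Y)\le\|\Delta_\emptyset\|$ for $\Delta:=\widetilde X-X$.

We have $\widetilde X=\ell+R_0S_\chi\widetilde X+\sum_iR_iS_i\widetilde X$. With $u_i:=R_0D_i\widetilde X$, it follows from \eqref{eq:clock} and \eqref{eq:X} that $\widetilde X^{(i)}=R_i\widetilde X+u_i$ and
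\begin{equation}\label{eq:Delta}
 \mathrm d\Delta=\Bigl(R\Delta+\frac12\sum_iR_iu_i\Bigr)\dd t+\sum_i(R_i\Delta+u_i)\dd W^i,\qquad\Delta_0=0 .
\end{equation}

\textit{Step~2.} Let $\tau:=1+m^{-2}$ and $\mathfrak q_s(y):=\E\langle y,\hW_s\rangle^2$. For a tensor-valued process $U$ set
\[
 \ver U^2:=\E\int_0^1|U_t|_{\tau-t}^2\dd t=\int_0^\tau\E\int_0^{1\wedge(\tau-s)}\mathfrak q_s(U_t)\dd t\dd s .
\]
Each $\mathfrak q_s$ is a sum of squares of linear forms, and \eqref{eq:clock} holds on every initial interval. Therefore
\[
 \sum_i\ver{D_i\widetilde X}^2\le C\epsilon^2\Bigl(\ver{\widetilde X}^2+\sum_i\ver{\widetilde X^{(i)}}^2\Bigr).
\]
As $\tau-t\ge m^{-2}$, Lemma~\ref{lem:markov} shows that $u:=\sum_i\ver{u_i}$ satisfies $u\le Cm^6\epsilon(m^3\ver{\widetilde X}+u)$. Since $m^6\epsilon$ is small,
\begin{equation}\label{eq:u}
 u\le Cm^9\epsilon\,\ver{\widetilde X}.
\end{equation}

\textit{Step~3.} We apply It\^o's formula, \eqref{eq:Delta} and Lemma~\ref{lem:markov}. With all forms taken at $r=\tau-t$,
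\begin{align*}
 \frac{\mathrm d}{\mathrm dt}\E|\Delta_t|_{\tau-t}^2
 &=-\E\Delta_\emptyset^2+\sum_i\E\bigl[(R_iu_i,\Delta)_r+2(R_i\Delta,u_i)_r+|u_i|_r^2\bigr]\\
 &\le-\E\Delta_\emptyset^2+\E|\Delta|_r^2+Cm^6\sum_i\E|u_i|_r^2 .
\end{align*}
Gr\"onwall's lemma and \eqref{eq:u} give
\[
 \|\Delta_\emptyset\|+\ver\Delta\le Cm^3u\le Cm^{12}\epsilon\,(\ver X+\ver\Delta).
\]
Since $m^{12}\epsilon$ is small, the last term can be absorbed on the left. Finally, $\ver X\le|\ell|_\tau\le C|\ell|_1$ by \eqref{eq:chen} and Lemma~\ref{lem:markov}. Thus $\|\Delta_\emptyset\|\le Cm^{13}N^{-\kappa}\|Y\|$.
\end{proof}

\subsection{Lower bounds}

Without the letter $0$, the kernels of orders $n$ and $n+2$ are linked by a trace, in the spirit of the Hu--Meyer formula \cite{HM}. Let $I,J$ be words without $0$, and let $s\in[0,\infty)^{|I|+1}$ and $s'\in[0,\infty)^{|J|+1}$. We write $s*s'$ for the concatenation in which the last entry of $s$ and the first entry $s_0'$ of $s'$ are replaced by their sum.

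\begin{definition}
Let $Y\in\cH^2$, and suppose that its kernels $f_{IJ}$ and $f_{IiiJ}$, $1\le i\le d$, are $C^1$ on their closed simplices. The \emph{defect} of $Y$ at $(I,J)$ is
\[
 \delta_{I,J}(s,s'):=\partial_{s_0'}\bigl[f_{IJ}(s*s')\bigr]-\frac12\sum_if_{IiiJ}(s,0,s'),\qquad|s|+|s'|\le1 .
\]
\end{definition}

For $Y=\langle\ell,\hW\rangle$, formula \eqref{eq:kernel} gives
\begin{equation}\label{eq:defect}
 \delta_{I,J}(s,s')=\langle\ell,M_I(s)\,e_0\,M_J(s')\rangle .
\end{equation}
So all defects vanish if $\ell\in T^N(\R^d)$. The next lemma shows that these identities pass oscillations of the mean on to higher and higher chaoses, with growing frequency. Since there are only $N$ chaoses, the mean can effectively use only about $N^{1-\theta}$ Laguerre polynomials, although its degree may be $N/2$.

\begin{lemma}\label{lem:cascade}
Let $0<\theta<2/(ed)$. There is $c=c(d,\theta)>0$ with the following property. If $N\ge1$, $\beta\in T^N(\R^d)$ and $\E\langle\beta,\W_t\rangle=\sum_kg_kL_k(t)$, then
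\[
 \sum_kg_k^2\exp\bigl(ckN^{\theta-1}\bigr)\le e^{1/\theta}\int_0^\infty e^{-t}\,\E\langle\beta,\W_t\rangle^2\dd t .
\]
\end{lemma}

\begin{proof}
Normalize the integral on the right to $1$. Expand the kernels of $\langle\beta,\W\rangle$ as $f_I=\sum_kg_I(k)L_k$, and set
\[
 F_j(x):=\sum_{|I|=2j}\sum_kg_I(k)^2e^{x|k|},\qquad x\ge0 .
\]
These sums are finite, and $F_N\equiv0$. By Parseval's identity, $F_j(0)\le1$. Unless $F_j\equiv0$, the function $\log F_j$ is convex, and therefore
\begin{equation}\label{eq:convex}
 xF_j'(x)\ge F_j(x)\log F_j(x),\qquad\log F_j(x')\ge\frac{x'}x\log F_j(x),\qquad0<x\le x' .
\end{equation}

\textit{Step~1.} We compare the coefficients of $L_k(s)L_{k'}(s')$ in the polynomial identity $\delta_{I,J}=0$. By \eqref{eq:laguerre},
\[
 g_{IJ}(k\diamond k')=-\frac12\sum_i\sum_{l\ge0}g_{IiiJ}(k,l,k'),
\]
where $k\diamond k'$ is $k*k'$ with the merged entry increased by $1$. For $x>0$, the Cauchy--Schwarz inequality gives
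\[
 g_{IJ}(k\diamond k')^2\le\frac d{4(1-e^{-x})}\sum_i\sum_{l\ge0}g_{IiiJ}(k,l,k')^2e^{xl}.
\]
Multiply by $e^{x(|k|+|k'|+1)}$ and sum over all $I,J,k,k'$ with $|I|+|J|=2j$. On the left, a coefficient with multi-index $\nu$ occurs exactly $|\nu|$ times. On the right, each coefficient occurs at most $2j+1$ times. Using $1-e^{-x}\ge xe^{-x}$, we obtain
\begin{equation}\label{eq:cascade}
 xF_j'(x)\le\frac d2\,e^{2x}(j+1)F_{j+1}(x).
\end{equation}

\textit{Step~2.} Define $x_*>0$ by $ed\,\theta\,e^{2x_*}=2$, and put
\[
 x_0:=x_*(eN)^{\theta-1},\qquad x_{j+1}:=\frac{j+2}{j+1+\theta}\,x_j .
\]
For $j\le N$ we have $x_j\le x_0\exp\bigl((1-\theta)\sum_{l=1}^N1/l\bigr)\le x_*$.

Suppose that $\log F_j(x_j)\ge(j+1)/\theta$ for some $j<N$. By \eqref{eq:cascade} and the first inequality in \eqref{eq:convex},
\[
 F_{j+1}(x_j)\ge\frac2{d\,\theta\,e^{2x_j}}F_j(x_j)\ge eF_j(x_j).
\]
Hence $\log F_{j+1}(x_j)\ge(j+1+\theta)/\theta$. The second inequality in \eqref{eq:convex} now gives $\log F_{j+1}(x_{j+1})\ge(j+2)/\theta$.

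By induction, $\log F_0(x_0)\ge1/\theta$ would imply $F_N(x_N)>0$, which is false. Thus $F_0(x_0)\le e^{1/\theta}$, and this is the claim.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $Y\in\cH^2$ have a defect $\delta_{I,J}$ which is not identically zero. For every $\bar\kappa>1-1/(ed)$ there is $c>0$ such that
\[
 \cE_N(Y)\ge cN^{-\bar\kappa},\qquad N\ge1 .
\]
\end{theorem}

\begin{proof}
Choose $\theta\in(0,2/(ed))$ with $1-\theta/2<\bar\kappa$. Let $X=\langle\ell,\W\rangle$, $\ell\in T^N(\R^d)$, attain $\epsilon:=\cE_N(Y)$, so that $\|X\|\le\|Y\|$. We extract from $\ell$ a functional whose mean has a sharp peak at $t=0$ if $\epsilon$ is small.

\textit{Step~1.} Choose $\tau\in(0,1)$ and a smooth function $\zeta$, compactly supported in the open simplex $\{|s|+|s'|<1-\tau\}$, with $\int\zeta\,\delta_{I,J}=1$. For $U\in\cH^2$ with kernels $f^U$, let
\[
 \Lambda U:=-\int\partial_{s_0'}\zeta(s,s')\,f^U_{IJ}(s*s')\dd s\dd s' .
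\]
Let $\cB U$ be the process on $[0,\tau]$ whose kernel at the word $K$ is
\[
 \sigma\mapsto\frac12\sum_i\int\zeta(s,s')\,f^U_{IiKiJ}(s,\sigma,s')\dd s\dd s' .
\]
By the Cauchy--Schwarz inequality, $|\Lambda U|^2+\E\int_0^\tau(\cB U)_t^2\dd t\le C\|U\|^2$.

The function $y(t):=\E(\cB Y)_t$ is Lipschitz continuous on $[0,\tau]$, and integration by parts gives $\Lambda Y-y(0)=1$. By \eqref{eq:kernel}, $\cB X=\langle\beta',\W\rangle$, where $\beta'\in T^N(\R^d)$ is defined by
\[
 \langle\beta',x\rangle:=\frac12\sum_i\int\zeta(s,s')\,\langle\ell,M_I(s)\,e_i\,x\,e_i\,M_J(s')\rangle\dd s\dd s' .
\]
Since $X$ has no defect, $\beta'_\emptyset=\Lambda X$. Set $\beta:=\beta'-y(0)e_\emptyset$, $h(t):=\E\langle\beta,\W_t\rangle$ and $q(t):=\E\langle\beta,\W_t\rangle^2$. Then
\begin{equation}\label{eq:peak}
 |h(0)-1|\le C\epsilon,\qquad\int_0^\tau q\dd t\le C,\qquad\int_0^\tau|h(t)-(y(t)-y(0))|^2\dd t\le C\epsilon^2 .
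\end{equation}

\textit{Step~2.} Let $\lambda:=4N/\tau$. Since $\deg q\le2N$, \eqref{eq:poly} gives $h(t)^2\le q(t)\le CN^2e^{\lambda t/2}$ for $t\ge\tau$. So $[\tau,\infty)$ contributes at most $CN^2e^{-2N}$ to the two integrals below. Using \eqref{eq:peak} and $|y(t)-y(0)|\le Ct$ on $[0,\tau]$, we get
\[
 \int_0^\infty\lambda e^{-\lambda t}q(t)\dd t\le CN,\qquad\int_0^\infty\lambda e^{-\lambda t}h(t)^2\dd t\le C(N\epsilon^2+N^{-2}).
\]

\textit{Step~3.} Write $h(t/\lambda)=\sum_{k\le N}g_kL_k(t)$. We apply Lemma~\ref{lem:cascade} to the tensor with coefficients $\lambda^{-|K|/2}\beta_K$. By Brownian scaling and Step~2,
\[
 g_k^2\le CN\exp\bigl(-ckN^{\theta-1}\bigr),\qquad\sum_kg_k^2\le C(N\epsilon^2+N^{-2}).
\]
Split $h(0)=\sum_kg_k$ at $k=C_1N^{1-\theta}\log N$. For large $C_1$, the first bound shows that the terms beyond this index sum to $O(1/N)$. For the other terms we use the second bound and the Cauchy--Schwarz inequality. This yields
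\[
 1-C\epsilon\le h(0)\le C\epsilon\,N^{1-\theta/2}\sqrt{\log N}+o(1),\qquad N\to\infty .
\]
The claim follows for large $N$, and for all $N$ because $\cE_N(Y)$ is non-increasing.
\end{proof}

\section{Approximation properties of linear functionals on the Brownian signature}\label{sec:appl}

In this section, we apply both theorems to concrete processes. Throughout, $d\ge2$, $\frac12<\kappa<\kappa_d$ and $\bar\kappa>1-1/(ed)$. By Lemma~\ref{lem:angles}, the two-sided bounds below imply \eqref{eq:interval}.

\subsection{Approximation of time-extended signature functionals}

\begin{corollary}\label{cor:sig}
\leavevmode
\begin{enumerate}
\item[(i)] If $Y\in\cH^2$ and $\hE_m(Y)=O(m^{-r})$ for some $r>0$, then $\cE_N(Y)=O(N^{-\kappa r/(r+13)})$.
\item[(ii)] If $Y=\langle\ell,\hW\rangle$ with $\ell\in T^m(\R^{d+1})\setminus T^m(\R^d)$, then $cN^{-\bar\kappa}\le\cE_N(Y)\le CN^{-\kappa}$ for all $N\ge1$, with constants depending on $\ell$.
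\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $m=\lceil N^{\kappa/(r+13)}\rceil$ in Theorem~\ref{thm:upper}. The upper bound in (ii) is Theorem~\ref{thm:upper} with $m$ fixed. Suppose that all defects \eqref{eq:defect} vanish. Their Taylor coefficients show that $\langle\ell,xe_0x'\rangle=0$ for all monomials $x,x'$ in $a,e_1,\dots,e_d$. These monomials span the tensor algebra, so $\ell\in T^m(\R^d)$, contrary to the assumption. Hence Theorem~\ref{thm:lower} applies.
\end{proof}

Part (ii) covers, for example, $Y_t=t$, $Y_t=\int_0^tW^1_s\dd s$ and the It\^o integral $Y_t=\int_0^tW^1_s\dd W^1_s$.

\subsection{Approximation of stochastic differential equations}

Let $b,V_1,\dots,V_d$ be smooth vector fields on $\R^p$ whose derivatives of all positive orders are bounded. Let $U^y$ solve
\[
 \mathrm dU_t=b(U_t)\dd t+\sum_iV_i(U_t)\dd W^i_t,\qquad U_0=y .
\]
We regard vector fields as differential operators. The Stratonovich drift is $V_0:=b-\frac12\sum_i(DV_i)V_i$, the generator is $\cA=V_0+\frac12\sum_iV_i^2$, and $(P_t)$ denotes the semigroup. For a separable Hilbert space $H$, let $C^\infty_{\mathrm{pol}}(H)$ consist of the smooth maps $\R^p\to H$ which, together with all their derivatives, grow at most polynomially.

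We use the standard regularity of stochastic flows, see \cite{KS}: the map $y\mapsto U^y_t$ is smooth with values in every Malliavin--Sobolev space $\mathbb D^{k,q}$, and the $\mathbb D^{k,q}$-norms of this map and of its derivatives grow at most polynomially in $y$, locally uniformly in $t$.

\begin{proposition}\label{prop:sde}
Let $\varphi\in C^\infty_{\mathrm{pol}}(\R)$, $y_0\in\R^p$ and $Y:=\varphi(U^{y_0})$. Then $\hE_N(Y)=O(N^{-r})$ for every $r>0$. If $(V_0\varphi)(U^{y_0})$ is not the zero process on $[0,1]$, then
\[
 cN^{-\bar\kappa}\le\cE_N(Y)\le CN^{-\kappa},\qquad N\ge1 .
\]
\end{proposition}

\begin{proof}
\textit{Step~1.} Iterating $\varphi(U^y_t)=P_t\varphi(y)+\sum_i\int_0^tV_iP_{t-r}\varphi(U^y_r)\dd W^i_r$ gives the Veretennikov--Krylov formula \cite{VK} for the kernels of $Y$,
\[
 f_I(s)=P_{s_0}V_{i_1}P_{s_1}\cdots V_{i_n}P_{s_n}\varphi(y_0).
\]
These kernels are smooth, and $\partial_{s_j}$ replaces $P_{s_j}$ with $\cA P_{s_j}=P_{s_j}\cA$. Thus $\delta_{I,\emptyset}(\cdot,0)$ is the kernel of $(V_0\varphi)(U^{y_0})$ at $I$. If this process is not zero, the lower bound follows from Theorem~\ref{thm:lower}.

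\textit{Step~2.} Fix $r\in\N$. We claim that
\begin{equation}\label{eq:smooth}
 \sum_I(1+|I|)^{2r}\sum_{|\nu|\le2r}\int_{|s|\le2}|\partial^\nu f_I|^2\dd s<\infty .
\end{equation}
Let $F:=\bigoplus_IL^2(\{|s|\le2\})$, and for $\psi\in C^\infty_{\mathrm{pol}}(H)$ put
\[
 \cC\psi:=\bigl((1+|I|)^rP_{s_0}V_{i_1}\cdots V_{i_n}P_{s_n}\psi\bigr)_{I,s}.
\]
Then $\cC\psi(y)$ is the family of weighted kernels of $\psi(U^y)$. Its norm in $F\otimes H$ is equivalent to the norm of $\psi(U^y)$ in $L^2([0,2];\mathbb D^{2r,2}(H))$. By the regularity of the flow and the chain rule, $\cC$ maps $C^\infty_{\mathrm{pol}}(H)$ into $C^\infty_{\mathrm{pol}}(F\otimes H)$. The operators $V_i$ and $\cA$ preserve these spaces.

Cut the product representing $\partial^\nu f_I$ at the at most $2r$ places where $\cA$ has been inserted. This bounds the sum in \eqref{eq:smooth} by a constant times a finite sum of terms
\[
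 \bigl|\cA^{k_0}\cC\,V_{j_1}\cA^{k_1}\cC\cdots V_{j_l}\cA^{k_l}\cC\varphi(y_0)\bigr|^2,\qquad l\le2r,\quad k_0+\dots+k_l\le2r .
\]
Each of them is finite, which proves \eqref{eq:smooth}.

\textit{Step~3.} Let $\tilde f_I(s):=\zeta(|s|)f_I(s)$, where $\zeta$ is smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Expand $\tilde f_I$ in the $L_k$ and keep the terms with $|I|+|k|\le m$. By Section~\ref{sec:pre}, the resulting polynomials are the kernels of an element of $T^m(\R^{d+1})$.

The operator $\mathcal N:=-\sum_j(s_j\partial_j^2+(1-s_j)\partial_j)$ is symmetric for the weight $e^{-|s|}$, and $\mathcal NL_k=|k|L_k$. Hence
\[
 \hE_m(Y)^2\le e\,m^{-2r}\sum_I\int\bigl|(|I|+\mathcal N)^r\tilde f_I\bigr|^2e^{-|s|}\dd s .
\]
Here $(|I|+\mathcal N)^r\tilde f_I$ is a sum of at most $C(1+|I|)^r$ terms $\partial^\nu f_I$, $|\nu|\le2r$, with uniformly bounded coefficients supported in $\{|s|\le2\}$. So \eqref{eq:smooth} gives $\hE_m(Y)=O(m^{-r})$. The upper bound for $\cE_N(Y)$ follows from Corollary~\ref{cor:sig}~(i), applied with an exponent in $(\kappa,\kappa_d)$ and with $r$ large.
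\end{proof}

\begin{remark}
The approximation of SDEs in \cite{CP} needs only continuous coefficients of linear growth and a unique strong solution. It holds in every $L^p$, uses the time coordinate, and gives no rate. Our results are restricted to $L^2$. The lower bound in Proposition~\ref{prop:sde} is not caused by a lack of smoothness: it applies to the Ornstein--Uhlenbeck process, whose time-extended signature expansion converges factorially fast, see \cite{ABPR}. We leave open whether $-\log\cE_N(Y)/\log N$ converges, and whether $\kappa_d$ is its limit.
\end{remark}

\appendix
\section{Auxiliary results on admissible angles}\label{sec:app}

In this appendix, we prove Lemma~\ref{lem:angles} by three constructions. In each of them $\eta_i=\xi_i$ for all $i$, and $\xi_i=0$ for $i\ge3$.

\begin{lemma}\label{lem:free}
For every $d\ge2$, some angle is admissible.
\end{lemma}

\begin{proof}
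Let $\mathbb F$ be the free group on two generators, let $\cK=\ell^2(\mathbb F)$, and let $U_1,U_2$ be the left translations by the generators. By the spectral theorem, $U_j=e^{\ii A_j}$ with $A_j$ self-adjoint and $1\le A_j\le1+2\pi$. Put $A_i:=0$ for $i\ge3$. Then \eqref{eq:A1} holds with $\xi_1:=A_1^{-1}x$ and $\xi_2:=-A_2^{-1}x$, for a suitably normalized vector $x$.

Kesten's theorem \cite{Kes} states that $\|U_1+U_1^*+U_2+U_2^*\|=2\sqrt3$. The Hilbert--Schmidt operators on $\cK$ form the space $\ell^2(\mathbb F\times\mathbb F)$. Conjugation acts on it through a free action of $\mathbb F$, hence as a multiple of the regular representation. Therefore
\[
 \sum_{j=1}^2\|U_jGU_j^*-G\|_{\mathrm{HS}}^2\ge(4-2\sqrt3)\|G\|_{\mathrm{HS}}^2 .
\]
The map $G\mapsto[A_j,G]$ is self-adjoint on this space, and $|e^{\ii t}-1|\le|t|$. So $\|[A_j,G]\|_{\mathrm{HS}}\ge\|U_jGU_j^*-G\|_{\mathrm{HS}}$. Since $\cL_0G=-\frac12\sum_j[A_j,[A_j,G]]$, we get $\cL_0\le-(2-\sqrt3)<-\frac14$ on Hilbert--Schmidt operators.

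Let $\mathcal M_\vartheta G:=\cL_\vartheta G+c(G+\sum_iA_iGA_i)$. If $c$ and $\omega$ are small, then $\|e^{t\mathcal M_\vartheta}\|\le e^{-t/4}$ for $|\vartheta|\le\omega$. The operator $\mathcal M_\vartheta$ is the sum of a map $G\mapsto B^*G+GB$ and a positivity-preserving map. By the Lie product formula, $e^{t\mathcal M_\vartheta}$ preserves positivity. Hence $G_\vartheta:=c\int_0^\infty e^{t\mathcal M_\vartheta}\Pi\dd t$ is a bounded family of non-negative operators. It satisfies $\mathcal M_\vartheta G_\vartheta=-c\Pi$, which is \eqref{eq:A2}.
\end{proof}

Let $\mathcal T$ be the set of words in $1,\dots,d$ without two equal adjacent letters, that is, the $d$-regular tree.

\begin{lemma}\label{lem:tree}
Every $\omega\in(0,\frac\pi2)$ with $\cos\omega>2\sqrt{d-1}/d$ is admissible.
\end{lemma}

\begin{proof}
Let $\cK=\ell^2(\mathcal T)$, with standard basis $(1_v)$. For every $v$ not ending in $i$, let $A_i$ exchange $1_v$ and $1_{vi}$. Then $A_i=A_i^*$, $A_i^2=1$ and $Q=d$, and \eqref{eq:A1} holds with $\xi_1:=1_1$ and $\xi_2:=-1_2$. Let $G1_v:=(d-1)^{-|v|/2}1_v$. The operator $\sum_iA_iGA_i$ is diagonal, and its entry at $v$ is the sum of the entries of $G$ at the neighbours of $v$. Hence
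\[
 \sum_iA_iGA_i\le2\sqrt{d-1}\,G,\qquad\cL_\vartheta G\le-\bigl(d\cos\vartheta-2\sqrt{d-1}\bigr)G .
\]
As $\Pi\le CG$, this gives \eqref{eq:A2}.
\end{proof}

To pass from $d^{-1/2}$ to $d^{-1}$, we give $Q$ a continuous spectrum at each vertex. The operator $g_0$ below is an instance of Kato's smoothing estimates \cite{Kato}.

\begin{lemma}\label{lem:spread}
Every $\omega\in(0,\frac\pi2)$ with $\cos\omega>256\pi/d$ is admissible.
\end{lemma}

\begin{proof}
\textit{Step~1.} On $E:=L^2([1,2])$ let $H$ be multiplication by $x$, and let $P$ be the orthogonal projection onto the constant function $\mathbf 1$. Let $g_0$ be the integral operator with kernel $2/(e^{-\ii\vartheta}x+e^{\ii\vartheta}y)$. On $L^2((0,\infty))$, the substitution $x=e^u$ turns this kernel into convolution with $1/\cosh(u/2-\ii\vartheta)$. Its Fourier transform is $2\pi e^{2\vartheta t}/\cosh(\pi t)\in[0,4\pi]$. By compression, $0\le g_0\le4\pi$. Thus $g:=1+g_0/(4\pi)$ satisfies
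\begin{equation}\label{eq:g}
 1\le g\le2,\qquad\frac12\bigl(e^{\ii\vartheta}gH+e^{-\ii\vartheta}Hg\bigr)=H\cos\vartheta+\frac P{4\pi}.
\end{equation}

\textit{Step~2.} Let $\cK:=\bigoplus_{v\in\mathcal T}\cK_v$ with $\cK_v:=E^{\otimes(|v|+1)}$. Write $H_n,P_n,g_n$ for $H,P,g$ acting on the last factor of $E^{\otimes(n+1)}$. Define operators $B_n$ on $E^{\otimes(n+1)}$ by
\[
 B_0:=\frac Hd,\qquad B_n:=\frac{H_n-B_{n-1}\otimes P}{d-1}.
\]
By induction, $\|B_n\|\le2/(d-2)\le4/d$. For $v$ not ending in $i$, let $A_i$ act between $\cK_v$ and $\cK_{vi}=\cK_v\otimes E$ by
\[
 A_ix:=x\otimes\mathbf 1\in\cK_{vi},\qquad A_i(x\otimes f):=\langle f,\mathbf 1\rangle B_{|v|}x\in\cK_v,\qquad x\in\cK_v,\ f\in E .
\]
On $\cK_v$ with $|v|=n\ge1$ we get $Q=(d-1)B_n+B_{n-1}\otimes P=H_n$, and at the root $Q=dB_0=H$. Take $\xi_1:=\mathbf 1\otimes\mathbf 1\in\cK_1$ and $\xi_2:=-\mathbf 1\otimes\mathbf 1\in\cK_2$. Then $A_1\xi_1=B_0\mathbf 1=-A_2\xi_2$ and $A_1^*\xi_1=\mathbf 1=-A_2^*\xi_2$, so \eqref{eq:A1} holds.

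\textit{Step~3.} Let $\rho:=128\pi/d^2<1$, and let $G$ act as $\rho^ng_n$ on $\cK_v$, where $n=|v|$. Each $A_i$ permutes the spaces $\cK_v$, so $\sum_iA_i^*GA_i$ preserves them. The children of $v$ contribute at most $2d\rho^{n+1}$, and the parent contributes at most $2\rho^{n-1}(4/d)^2P_n$. Thus, on $\cK_v$,
\[
 \sum_iA_i^*GA_i\le\rho^n\Bigl(\frac{256\pi}d+\frac{P_n}{4\pi}\Bigr).
\]
With \eqref{eq:g} and $H\ge1$, this gives $\cL_\vartheta G\le-\rho^n(\cos\vartheta-256\pi/d)$ on $\cK_v$. Since $G+\sum_iA_i^*GA_i+\Pi$ preserves $\cK_v$ and is at most $C\rho^n$ there, \eqref{eq:A2} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:angles}]
Lemma~\ref{lem:free} gives $\kappa_d>\frac12$. The second bound follows from Lemma~\ref{lem:tree} and the identity $\arccos(2\sqrt{d-1}/d)=\frac\pi2-2\arcsin d^{-1/2}$. The third follows from the first if $d\le256\pi$. Otherwise it follows from Lemma~\ref{lem:spread} and $\arcsin x\le\pi x/2$.
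\end{proof}

\end{document}
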